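# Distributed Parameter Estimation Without Separation: Logarithmic Connectivity Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong LAP theorem of Mizrahi, Denil and de Freitas recovers a clique parameter of a Markov random field from the marginal on a set of nodes, provided that set disconnects two nodes of the clique. We show that, at almost every parameter, enough connection serves as well as disconnection. For discrete models with bounded alphabets and bounded interaction order, on every $C\log n$-connected graph with $n$ nodes, the marginal on any $C\log n$ nodes determines all clique parameters among those nodes. Both logarithms are optimal up to the constant.

## 1 Introduction

A distributed estimator for a Markov random field (MRF) assigns to each clique $q$ a domain $A\supseteq q$, and estimates the parameter $\theta_q$ from the variables in $A$ alone. This can succeed only if the marginal on $A$ determines $\theta_q$. The obstacle is that summing out the other variables creates new interactions, which may imitate the interaction on $q$.

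Mizrahi, Denil and de Freitas [1] avoid this obstacle with their *Strong LAP Condition*, which asks that $A$ block every indirect path between two nodes of $q$. No interaction on $q$ is then created, and $\theta_q$ appears unchanged in the marginal. In a well-connected graph this is a heavy requirement. For an edge of a fully connected Boltzmann machine, the only admissible domain is the whole graph.

In this paper we allow the interaction to be created, and show that the rest of the marginal reveals its size. Our *Linked LAP Condition* asks that the unobserved nodes responsible for it be joined to $A$ by logarithmically many disjoint paths. We prove that this condition identifies $\theta_q$ globally, at almost every parameter (Theorem 10). The Strong LAP theorem is the case in which no unobserved node is responsible.

It follows that in any $C\log n$-connected graph the domain may be any set of $C\log n$ nodes containing $q$. We also show that neither the connectivity nor the size of the domain can be reduced by more than a constant factor, and that "almost every" cannot be replaced by "every".

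## 2 Background

Let $V$ be a set of $n$ nodes. Node $v$ takes values in $\mathcal X_v=\{0,\dots,s_v-1\}$, where $2\le s_v\le s$, and $\mathcal X=\prod_v\mathcal X_v$. Let $\mathcal C$ be a family of subsets of $V$, called *cliques*, which contains the singletons and is closed under taking subsets. Cliques have at most $r$ nodes. The graph $G$ has the two-node cliques as its edges, and $\mathcal N(v)$ is the set of neighbours of $v$. This covers pairwise models as well as models that use every complete subgraph.

Every function $f$ on $\mathcal X$ has a unique expansion $f=\sum_{c\subseteq V}[f]_c$, where $[f]_c$ depends only on $x_c$ and sums to zero in each of these coordinates. The model is
$$
p_\theta(x)\propto e^{\theta(x)},\qquad \theta\in\mathcal F=\{f:\mathcal X\to\mathbb R\ :\ [f]_c=0\text{ for all }c\notin\mathcal C\}.
$$
The parameter of a nonempty clique $q$ is its centred potential $\theta_q=[\theta]_q$. "Almost every" refers to Lebesgue measure on $\mathcal F$.

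We say that $A$ *identifies $\theta_q$ at $\theta$* if every $\theta'\in\mathcal F$ with the same marginal on $A$ has $\theta'_q=\theta_q$. The competitor $\theta'$ need not be generic or close to $\theta$.

### 2.1 Distributed estimation

The LAP algorithm [2] estimates $\theta_q$ from the marginal on $q$ and all its neighbours. Massam and Wang [4, 5] study related one-hop and two-hop estimators. They show that a parameter survives marginalisation if its clique contains a node with no unobserved neighbour. The Strong LAP theorem [1] reaches this conclusion whenever two nodes of $q$ are joined by no path whose interior is nonempty and lies outside $A$. These results are close to the older theory of collapsibility in contingency tables [6, 7].

Liu and Ihler [3] analyse how to combine overlapping local estimates. They assume that each local estimate converges to the corresponding global parameter.

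### 2.2 Identifiability with hidden variables

When the potential of $q$ does change, we face an identifiability problem with hidden variables. Allman, Matias and Rhodes [8] prove generic identifiability for several models that have a hidden class structure. Stanghellini and Vantaggi [9] give a graphical criterion for local identifiability with one hidden binary node. Cueto, Morton and Sturmfels [10] and Montúfar and Morton [11] compute the dimension of restricted Boltzmann machines and related product models, by evaluating a Jacobian at degenerate parameters. In the opposite direction, suitably tuned hidden units can imitate arbitrary potentials [12].

### 2.3 Generic weights and random subgraphs

A *monomial* with support $S$ is a function $\prod_{v\in S}\mathbf 1[x_v=a_v]$ with every $a_v\ne0$, and its degree is $|S|$. The monomials form a basis of all functions. We write $\mathcal P_d(W)$ for the complex span of those of degree at most $d$ with support in $W$. Its dimension is at most $(ns)^d$. The operator $\Pi_B$ sums a function over all variables outside $B$, and $|x|$ is the number of nonzero entries of $x$.

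A *weight* on a graph is a product of complex-valued functions, one for each node and one for each edge. Zeros are allowed. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the values of these functions. We use three standard facts:

- A matrix with entries rational in these values is generically injective if it is defined and injective at one point.
- Finitely many generic properties hold together generically.
- A generic property holds for some strictly positive weight.

We also need one result on random subgraphs.

**Sampling theorem** (Censor-Hillel, Ghaffari, Giakkoupis, Haeupler and Kuhn [13]). *There are absolute constants $c_1,c_2>0$ with the following property. Keep each node of a $\kappa$-connected graph on $n$ nodes independently with probability $p$, where $\kappa p^2\ge c_1\log n$. The induced subgraph has vertex connectivity at least $c_2\kappa p^2$, with probability tending to one as $n\to\infty$.*

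## 3 Contributions of this paper

The results of Section 2.1 apply to arbitrary graphs, but only where marginalisation leaves the potential untouched. Those of Section 2.2 can undo the effect of hidden variables, but only for particular architectures. We obtain both features together. To our knowledge, no earlier result derives even local identifiability from vertex connectivity alone.

The proof has two parts. Proposition 4 shows that a single linear rank condition implies generic global identifiability. Theorem 9 verifies that condition in every graph of logarithmic connectivity.

Several ingredients have precedents. Comparing two parameters through a local map at a generic point follows Connelly's approach to global rigidity [15]. Deducing global identifiability from a stronger rank condition is in the spirit of Massarenti and Mella [16], and recognising a variety from second-order data is a theme of projective differential geometry [17]. The last step of Proposition 4 is an elementary form of Demazure's root calculation for toric varieties [18]. We use degenerate weights to bound ranks as in [10, 11], and connecting paths with at most two interior nodes as in [14].

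## 4 Linked LAP argument

Fix a nonempty clique $q$ and a domain $A\supseteq q$. If $K$ is a union of connected components of $G-A$, let $\partial K$ be the set of nodes of $A$ with a neighbour in $K$, and put
$$
\zeta_K(x_{\partial K})=\sum_{x_K}\exp\sum_{c\cap K\neq\emptyset}\theta_c(x_c).
$$
With $J$ ranging over the components of $G-A$,
$$
\log p_\theta(x_A)=\text{const}+\sum_{c\subseteq A}\theta_c(x_c)+\sum_J\log\zeta_J(x_{\partial J}).\tag{1}
$$

**Definition 1 (Confounding).** A component $J$ of $G-A$ *confounds* $q$ if $q\subseteq\partial J$.

Any two nodes of $q$ are joined through a confounding component, so the Strong LAP Condition rules out such components. We first determine how far one can go without excluding any parameters. The "if" direction below is the familiar collapsibility argument [1, 6].

**Proposition 2.** *The domain $A$ identifies $\theta_q$ at every $\theta$ if and only if no component confounds $q$.*

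*Proof.* If no component confounds $q$, then (1) gives $\theta_q=[\log p_\theta(x_A)]_q$.

Suppose $J$ confounds $q$. Let $\nu(x)$ count the violations of the following constraints: $x_v\in\{0,1\}$ for $v\in J$; $x_u=x_v$ for edges inside $J$; and $x_v=1\Rightarrow x_i=1$ for edges with $v\in J$ and $i\in q$. Put
$$
\theta=\nu\log\epsilon,\qquad \theta'=\log\sum_{x_J}\epsilon^{\nu}.
$$
Both lie in $\mathcal F$, since $\theta'$ depends only on $x_q$, and they give the same marginal on $A$. As $\epsilon\to0$, $\theta'$ tends to $\log2\cdot\mathbf 1[x_q\equiv1]$, so $\theta'_q$ has a finite nonzero limit. But $\theta_q=[\nu]_q\log\epsilon$ is zero or diverges. Hence $\theta_q\neq\theta'_q$ for small $\epsilon$. ∎

Any further progress must therefore exclude some parameters. In the next definition, $C=C(r,s)$ is a constant fixed in the proof of Theorem 10.

**Definition 3 (Linked LAP Condition).** For a union $K$ of components of $G-A$, let $A_K$ be the set of nodes of $A$ with no neighbour outside $A\cup K$. The domain $A$ satisfies the *Linked LAP Condition* for $q$, with *witness* $K$, if

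1. $K$ contains every component that confounds $q$, and
2. each $v\in K$ has at least $C\log(2|K|)$ paths to $A_K$ which have their interiors in $K$ and share only $v$.

The witness may be empty. Nothing is assumed about the internal structure of the components outside $K$.

### 4.1 From a rank condition to global identifiability

Let $\mathcal F^2$ be the span of the products of two elements of $\mathcal F$. It contains $\mathcal F$. Injectivity of $f\mapsto\Pi_A(e^\theta f)$ on $\mathcal F$ is the usual Jacobian test for local identifiability. Injectivity on $\mathcal F^2$ gives a global conclusion, for cliques of any size.

**Proposition 4.** *Suppose $f\mapsto\Pi_A(e^\theta f)$ is injective on $\mathcal F^2$ for some $\theta\in\mathcal F$. Then the following holds for almost every $\theta$. Whenever $\theta'\in\mathcal F$ and $\Pi_Ae^{\theta'}=\Pi_Ae^\theta$, there is a permutation $\pi$ of $\mathcal X$ with $\pi(x)_A=x_A$ and $\theta=\theta'\circ\pi$.*

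*Proof.* Write $\psi(\theta)=\Pi_Ae^\theta$. By analyticity, the injectivity holds on an open set $\Omega$ of full measure. On this set $\psi$ is an immersion.

*Step 1: a coincidence extends to a local map.* By the inverse function theorem, we can cover $\Omega$ by countably many open sets $O\subseteq\Omega$, each with a coordinate projection $\rho$ such that $\rho\psi$ maps $O$ diffeomorphically onto an open set $O'$. On each connected component of $(\rho\psi)^{-1}(O')$ define the analytic map
$$
\Psi=(\rho\psi|_O)^{-1}\circ\rho\psi .
$$
Discard its critical values, which form a null set by Sard's theorem. The equation $\psi\circ\Psi=\psi$ holds either on the whole component or on a null subset. In the second case, discard also the image of that subset, which is null.

Let $\theta\in O$ survive these countably many deletions, and let $\psi(\theta')=\psi(\theta)$. Then $\Psi(\theta')=\theta$ on the component containing $\theta'$. Hence on a small ball around $\theta'$, the map $\Psi$ is a diffeomorphism onto an open subset of $\Omega$ and satisfies $\psi\circ\Psi=\psi$.

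*Step 2: the map is linear in $e^\theta$.* For $\eta$ in this ball put $u(\eta)=e^{\Psi(\eta)}$. Let $\partial_g$ denote differentiation in the direction $g\in\mathcal F$. Every coordinate of $e^\eta$ solves the system
$$
\partial_1\phi=\phi,\qquad \partial_g\partial_h\phi=\partial_{gh}\phi\quad\text{whenever }g,h,gh\in\mathcal F.\tag{2}
$$
So does every coordinate of $\Pi_Au=\Pi_Ae^\eta$. Now
$$
(\partial_g\partial_h-\partial_{gh})u=(\partial_g\Psi\,\partial_h\Psi+\partial_g\partial_h\Psi-\partial_{gh}\Psi)\,u .
$$
The bracket lies in $\mathcal F^2$, and $\Pi_A$ annihilates the left side. As $\Psi(\eta)\in\Omega$, the bracket vanishes. In the same way $\partial_1u=u$. Thus every coordinate of $u$ solves (2).

Let $e_{v,a}=\mathbf 1[x_v=a]$. On the solutions of (2), the operators $\partial_{e_{v,a}}$ commute. For fixed $v$ they are idempotents which annihilate one another and sum to the identity. So any solution decomposes as
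$$
\phi=\sum_{y\in\mathcal X}\phi_y,\qquad \phi_y=\Big(\prod_v\partial_{e_{v,y_v}}\Big)\phi .
$$
If $g=\prod_{v\in c}e_{v,a_v}$ for a clique $c$, then (2) gives $\partial_g=\prod_{v\in c}\partial_{e_{v,a_v}}$ on solutions. Hence $\partial_g\phi_y=g(y)\phi_y$ for all $g\in\mathcal F$, and $\phi_y$ is a constant multiple of $e^{\eta(y)}$.

It follows that $u(\eta)=Me^\eta$ for a constant matrix $M$. Distinct exponentials are linearly independent, so the vectors $e^\vartheta$ span $\mathbb R^{\mathcal X}$ as $\vartheta$ ranges over any open subset of $\mathcal F$. Therefore $M$ is invertible and $\Pi_AM=\Pi_A$.

*Step 3: $M$ is a permutation matrix.* For $g\in\mathcal F$, let $D_g$ be multiplication by $g$, and put $R_g=MD_gM^{-1}$. Then $R_gu=\partial_gu=(\partial_g\Psi)u$.

If $g=e_{v,a}$ with $v\in A$, then $\Pi_A((\partial_g\Psi)u)=g\,\Pi_Ae^\eta=\Pi_A(gu)$. So $\partial_g\Psi=g$ and $R_g=D_g$. Consequently $M$, and hence every $R_g$, has nonzero $(x,y)$ entry only when $x_A=y_A$.

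For general $g\in\mathcal F$ and all $\vartheta$ in an open set, the function
$$
x\mapsto\sum_yR_g(x,y)\,e^{\vartheta(y)-\vartheta(x)}
$$
lies in $\mathcal F$. Let $\delta_{xy}$ be the linear functional $\vartheta\mapsto\vartheta(y)-\vartheta(x)$ on $\mathcal F$. By independence of exponentials, for every functional $\delta$ the function
$$
f_\delta(x)=\sum_{y:\ \delta_{xy}=\delta}R_g(x,y)
$$
lies in $\mathcal F$. This sum has at most one term.

Suppose $R_g(x,y)\ne0$ and $x_v\ne y_v$. Then $v\notin A$. Put $\delta=\delta_{xy}$ and $c=\{v\}\cup\mathcal N(v)$. For each $v'\in c$, the functional $\delta$ takes the value $-1$ on $e_{v,x_v}e_{v',x_{v'}}\in\mathcal F$. Hence $\delta_{x'y'}=\delta$ forces $x'_c=x_c$. So $f_\delta$ is nonzero at $x$ and vanishes whenever a coordinate in $c$ is changed. Its mixed difference in all coordinates of $c$ is therefore nonzero, which implies that $c$ is a clique.

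But then $h=e_{v,0}-p_\theta(x_v=0\mid x_{\mathcal N(v)})$ is a nonzero element of $\mathcal F$ with $\Pi_A(e^\theta h)=0$. This contradicts $\theta\in\Omega$.

Thus every $R_g$ is diagonal. The $D_g$ generate the algebra of diagonal matrices, so $M$ normalises that algebra and has one nonzero entry in each row and column. Since $\Pi_AM=\Pi_A$, these entries equal one and the permutation preserves $x_A$. Taking $\eta=\theta'$ completes the proof. ∎

### 4.2 Reading a graph from sparse patterns

We verify the rank condition in two stages. A large set $U$ of nodes first detects every low-degree function, using only configurations with boundedly many nonzero entries. The rest of the graph then carries this information to the observed nodes. This subsection treats the first stage.

**Definition 5 (Readability).** A graph $\Gamma$ with node set $W\supseteq U$ is *$(d,t)$-readable from $U$* if for some weight $w$, and hence for generic $w$, the map
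$$
f\mapsto\big(\Pi_U(wf)(\eta)\big)_{\eta\in\mathcal X_U,\ |\eta|\le t}\tag{3}
$$
is injective on $\mathcal P_d(W)$.

If $W=U$, then $\Gamma$ is $(t,t)$-readable: take $w=1$ and evaluate $f$ at the configuration corresponding to one of its monomials of least degree.

**Definition 6 (Cells and addresses).** A *cell* is a single node or a pair of adjacent nodes. An *address* for a cell is a pair of nodes outside it, each having a neighbour in it.

Put $\mu(d)=4d^2(d+1)s^4$ and $d^+=2d(\mu(d)+1)$.

**Proposition 7.** *Let $Y$ and $Z$ be disjoint node sets of $\Gamma$, with $Y\cap U=\emptyset$. Suppose $Y$ is partitioned into cells which are assigned distinct addresses outside $Y\cup Z$. Suppose also that each node of $Y$ has at least $\mu(d)$ neighbours in $Z$. If $\Gamma-Y$ is $(d^+,t)$-readable from $U$, then $\Gamma$ is $(d,t)$-readable from $U$.*

*Proof.* Among the edges meeting $Y$, keep those inside cells, those joining a cell to its address, and $\mu(d)$ edges from each $y\in Y$ to $Z$. Give the others the factor one. Define
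$$
Ef=\sum_{x_Y}wf\Big/\sum_{x_Y}w .
$$
The sums factorise over cells, so $E$ maps $\mathcal P_d(W)$ into $\mathcal P_{d^+}(W\setminus Y)$.

The map (3) is $E$ followed by the corresponding map for $\sum_{x_Y}w$. The latter is generically injective on $\mathcal P_{d^+}(W\setminus Y)$, as we see by setting all factors meeting $Y$ to one. It remains to show that $E$ is generically injective.

*Reduction to boundedly many cells.* For a set $S$ of cells, let $a(S)$ be the union of their addresses. Every $f\in\mathcal P_d(W)$ is a linear combination of *terms*
$$
\prod_{g\in S}\mathbf 1[x_g=k_g]\cdot\mathbf 1[x_{a(S)}=b]\cdot m\cdot m'.
$$
Here every $k_g\ne0$, the monomial $m$ has support $R$ outside $Y\cup Z\cup a(S)$ with $|S|+|R|\le d$, and $m'$ is a monomial in $\mathcal P_d(Z)$. Call $T=a(S)\cup R$ the *trace* of the term. It has at most $2d$ nodes.

Let $\nabla_T$ be the product over $v\in T$ of the operators $h\mapsto h-h|_{x_v=0}$. The operator $\nabla_TE$ annihilates every term whose trace does not contain $T$. Given $f\neq0$, take $T$ maximal among the traces occurring in $f$. It is then enough to show that the images under $\nabla_TE$ of the terms with trace $T$ are generically linearly independent. For this we may use a different weight for each $T$.

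The cells with address inside $T$ contain at most $4d^2$ nodes. Give these nodes $y$ disjoint sets $Z_y$ of $(d+1)L$ retained neighbours in $Z$, where $L=s^4$. Set the factors at all other cells to one. Let $\omega$ be a primitive $L$-th root of unity, and put $\xi_y=\omega^{|x_{Z_y}|}$. Choose the edges to $Z$ to contribute $\xi_y^{x_y}$ for the first node of a cell, and $\xi_y^{sx_y}$ for the second node if there is one.

*One cell.* Let $\phi_{g,k,b}$ be the value of $E\mathbf 1[x_g=k]$ when the address of $g$ has value $b$. It is a function of $(\xi_y)_{y\in g}$. We claim that, for generic remaining factors, the constant $1$ and the functions $\phi_{g,k,b}$ with $k\ne0$ are linearly independent.

Set the $\xi_y$ of the cell equal to a common value $\xi$. Then
$$
\phi_{g,k,b}=\frac{w_b(k)\,\xi^{e(k)}}{P_b(\xi)},\qquad P_b(\xi)=\sum_kw_b(k)\,\xi^{e(k)},
$$
where $w_b(k)\ne0$ is the product of the remaining factors at $g$. The exponent $e$ is injective, with $e(0)=0$ and $e(k)<s^2$. Generically no $P_b$ vanishes at an $L$-th root of unity.

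The $P_b$ are also generically pairwise coprime. Suppose $b$ and $b'$ differ at an address node $v$ adjacent to $y\in g$. Set all address edges to one, except for a factor $2$ at $(x_v,x_y)=(b'_v,0)$. Then $P_b=P^0+P^1$ and $P_{b'}=2P^0+P^1$, where $P^0$ collects the terms with $k_y=0$. The coefficients of $P^0$ and $P^1$ can be chosen freely, because $g$ is a node or an edge. As $P^0(0)\neq0$, a generic $P^1$ has no root in common with $P^0$. So the resultant of $P_b$ and $P_{b'}$ is not identically zero.

A linear relation has the form $\alpha+\sum_bN_b/P_b=0$ at the $L$-th roots of unity, with $N_b(0)=0$ and $\deg N_b\le\deg P_b$. Clearing denominators gives a polynomial of degree less than $L$, so the relation holds identically. Coprimality gives $P_b\mid N_b$. Since $P_b(0)\ne0$, every $N_b$ is zero, and so is $\alpha$. This proves the claim.

*Separating $\xi$ from $\mathcal P_d(Z)$.* The characters $\chi=\prod_y\xi_y^{l_y}$, with $0\le l_y<L$, form a basis of the functions of $\xi=(\xi_y)_y$. We claim that $\sum_\chi\chi f_\chi=0$ with $f_\chi\in\mathcal P_d(Z)$ forces every $f_\chi=0$.

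Otherwise, after dividing by a character, we may assume $f_1\ne0$. Fix a monomial of $f_1$ of largest degree. For each $y$ and each $1\le l<L$, choose a block of $d+1$ nodes in $Z_y$, with the blocks disjoint from each other and from the support of this monomial. In each coordinate of block $(y,l)$ apply the functional
$$
h\mapsto\frac{h(1)-\omega^lh(0)}{1-\omega^l}.
$$
It sends $1$ to $1$ and annihilates $a\mapsto\omega^{l\mathbf 1[a\ne0]}$. A monomial of degree at most $d$ misses a node of every block, so all summands with $\chi\ne1$ are annihilated. The coefficient of the fixed monomial is unchanged, which is a contradiction.

*Conclusion.* The image of a term with trace $T$ is
$$
\prod_{g\in S}\phi_{g,k_g,b_{a(g)}}(\xi)\cdot\big(\nabla_{a(S)}\mathbf 1[x_{a(S)}=b]\big)\cdot m\cdot m'.
$$
By the first claim, the products over $S$ are linearly independent as $(S,k,b)$ varies. By the second, a relation among the images splits into one relation for each $(S,k,b,m')$. In each of these the bracket is a fixed nonzero function, and the $m$ are distinct monomials in other variables. So all coefficients vanish. ∎

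### 4.3 Carrying the patterns to the observed nodes

The nodes that carry information to the observed set are themselves arguments of the function $f$ under test, so $f$ can distort what they carry. We remove the distortion by using $d+1$ separate carriers, one more than a monomial of $f$ can meet.

**Proposition 8.** *Let $\Gamma$ have $n$ nodes, partitioned as $V=U\cup W_0\cup\dots\cup W_d$, with no edges inside $U$ or between different $W_j$. Let $B\subseteq V$, and let $m$ be an integer with $2^m>t(ns)^{t+d}$. Suppose each $W_j$ has a subset $W'_j$ which induces a $tm$-connected graph, contains at least $tm$ nodes of $B$, and contains at least $tm$ neighbours of every $u\in U$.*

*If $\Gamma$ is $(d,t)$-readable from $U$, then $f\mapsto\Pi_B(wf)$ is generically injective on $\mathcal P_d(V)$.*

*Proof.* Shrinking $B$ only makes the claim stronger, so assume that $B$ is the union of the sets $B_j=B\cap W'_j$. Node factors on $U$ only rescale the rows of (3), so set them to one for now. Given $x_U=\eta$, the weight factorises as $\prod_jw_j(x_{W_j},\eta)$. For a function $h$ of $x_{W_j}$, define
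$$
L_{j,\eta}h=\sum_{x_{W_j\setminus B_j}}w_j(\cdot,\eta)\,h .
$$

*Step 1: each carrier recognises each pattern.* We claim that generically, for every $j$ and every $\eta$ with $|\eta|\le t$,
$$
L_{j,\eta}1\notin\sum_{\eta'\ne\eta,\ |\eta'|\le|\eta|}L_{j,\eta'}\,\mathcal P_d(W_j).\tag{4}
$$
This is clear for $\eta=0$. Otherwise let $T$ be the support of $\eta$, and let $\tau=|T|$. The dimensions of the right side, with and without the vector on the left, are generically constant. So (4) either holds generically or fails generically. Suppose it fails.

For $u\in T$, let $\rho_u$ be the collection of edge values $w_{uv}(\eta_u,\cdot)$ with $v\in W_j$. Let $H_u$ be the part of the sum in (4) with $\eta'_u\ne\eta_u$. This space does not depend on $\rho_u$, and its dimension is at most $(ns)^{t+d}$. Each $\eta'$ in (4) differs from $\eta$ somewhere on $T$, so generically
$$
L_{j,\eta}1\in\sum_{u\in T}H_u .\tag{5}
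$$

Choose $2^m$ values for each $\rho_u$ and one value for all other factors. This gives $2^{m\tau}$ weights, and for a generic choice all of them satisfy (5).

For a generic choice, the $2^{m\tau}$ vectors $L_{j,\eta}1$ are also linearly independent, as the following special choice shows. Take disjoint sets $R_u\subseteq W'_j$ of $m$ neighbours of each $u\in T$. By Menger's theorem, $m\tau$ disjoint paths in $W'_j$ join their union to $B_j$. Use the factors to force equal values in $\{0,1\}$ along each path, and the value zero elsewhere in $W_j$. Let the $2^m$ values of $\rho_u$ force the $2^m$ binary configurations of $R_u$, and set the other factors to one. The vectors $L_{j,\eta}1$ are then distinct point masses.

On the other hand, each $H_u$ takes at most $2^{m(\tau-1)}$ values over these weights. Hence
$$
2^{m\tau}\le\tau\,2^{m(\tau-1)}(ns)^{t+d},
$$
contrary to the choice of $m$. This proves (4).

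*Step 2: cancelling the distortion.* Fix a generic $w$, so that (3) is injective, (4) holds, and every $w_j(\cdot,\eta)$ has nonzero sum. Put $w_\epsilon=\epsilon^{|x_U|}w$, which is again a weight.

Suppose $f\mapsto\Pi_B(w_\epsilon f)$ has a kernel in $\mathcal P_d(V)$ for every $\epsilon$. It then has a kernel over the field $\mathbb C(\epsilon)$. Clearing denominators and common powers of $\epsilon$ gives $f_\epsilon\in\mathcal P_d(V)$, polynomial in $\epsilon$, with $f_0\ne0$ and
$$
\sum_{\eta'}\epsilon^{|\eta'|}\Big(\bigotimes_jL_{j,\eta'}\Big)f_\epsilon(\cdot,\eta')=0.\tag{6}
$$

Fix $\eta$ with $|\eta|\le t$. Let $\lambda_j$ be a linear functional which vanishes on the right side of (4) and equals one on $L_{j,\eta}1$. Let $\sigma_j$ be summation over $x_{B_j}$, scaled to equal one on $L_{j,\eta}1$. Put $\Lambda_j=\lambda_jL_{j,\eta}$ and $E_j=\sigma_jL_{j,\eta}$.

For a nonempty set $I\subseteq\{0,\dots,d\}$, apply to (6) the functional $\lambda_j$ for $j\in I$ and $\sigma_j$ for $j\notin I$. All summands with $\eta'\ne\eta$ and $|\eta'|\le|\eta|$ vanish. Dividing by $\epsilon^{|\eta|}$ and letting $\epsilon\to0$ gives
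$$
\Big(\bigotimes_{j\in I}\Lambda_j\otimes\bigotimes_{j\notin I}E_j\Big)f_0(\cdot,\eta)=0.\tag{7}
$$
Each $E_j-\Lambda_j$ annihilates constants, and each monomial of $f_0$ misses one of the $d+1$ sets $W_j$. Therefore
$$
\Big(\bigotimes_{j=0}^d(E_j-\Lambda_j)\Big)f_0(\cdot,\eta)=0 .
$$
Expanding this product shows that (7) also holds for $I=\emptyset$. That says $\Pi_U(wf_0)(\eta)=0$. As $\eta$ was arbitrary, injectivity of (3) gives $f_0=0$, a contradiction. So some $w_\epsilon$ gives an injective map. ∎

### 4.4 Logarithmic connectivity

We now find the structures of Propositions 7 and 8 inside an arbitrary well-connected graph.

**Theorem 9.** *For all $d\ge1$ and $s\ge2$ there is a constant $C_0$ with the following property. Let $G$ be a $\kappa$-connected graph on $n$ nodes, and let $B$ be a node set with $|B|\ge\kappa\ge C_0\log(2n)$. Then $f\mapsto\Pi_B(wf)$ is injective on $\mathcal P_d(V)$ for generic weights $w$ on $G$.*

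*Proof.* Put $t=d^{+++}$, and let $m$ be the least integer with $2^m>t(ns)^{t+d}$. Put $\Delta=\lfloor\kappa/2\rfloor$, and shrink $B$ to $\Delta$ nodes.

*Step 1: a subgraph of bounded degree.* At each node of $B$ choose $\Delta$ edges leading outside $B$. Extend these to a maximal subgraph $H$ of maximum degree at most $\Delta$. Let $Q\supseteq B$ be the set of nodes of degree exactly $\Delta$ in $H$, and let $Y=V\setminus Q$. By maximality, $H$ contains every edge of $G$ inside $Y$. So every node of $Y$ has at least $\kappa-\Delta\ge\Delta$ neighbours in $Q$.

*Step 2: a random colouring.* Assign the nodes independently and uniformly to $2d+4$ classes
$$
V_0,\dots,V_d,\quad Z_0,\dots,Z_d,\quad U_1,\ U_2 .
$$
Let $k=\lfloor\gamma\kappa\rfloor$, where $\gamma=\gamma(d)>0$ is small. Take $C_0$ large, which also makes $n>\kappa$ large. By the sampling theorem and the Chernoff bound, some colouring has both of these properties:

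- Every $G[V_j]$ is $k$-connected.
- Every class contains at least $k$ nodes of $B$, of $\mathcal N_H(v)$ for each $v\in Q$, and of $\mathcal N(y)\cap Q$ for each $y\in Y$.

For large $C_0$ we also have $k>3tm$, $k\ge\mu(d^{++})$ and $\binom k2\ge\Delta$.

*Step 3: choosing cells.* Write $Q_j=Q\cap V_j$ and $Y_j=Y\cap V_j$. For each $j$ we select cells in two rounds.

1. Take a maximal family of disjoint cells in $Y_j$ with distinct addresses, each address meeting $Q_j$ and lying in $Q_j\cup U_1\cup U_2$. Call the union of these cells $Y_j^1$.
2. Take a maximal family of disjoint cells in $Y_j\setminus Y_j^1$ with distinct addresses in $Q_j\cup Y_j^1$. Call their union $Y_j^2$.

Call the other nodes of $Y_j$ *unused*. Define
$$
W'_j=Q_j\cup Y_j^1\cup Y_j^2,\qquad W_j=W'_j\cup(Q\cap Z_j),\qquad U=V\setminus\bigcup_jW_j .
$$
Thus $U_1\cup U_2\subseteq U$ and $U\cap Q\subseteq U_1\cup U_2$. Obtain $\Gamma$ from $G$ by deleting the edges inside $U$ and those between different $W_j$. We check the hypotheses of Proposition 8. Each $W'_j$ contains at least $k$ nodes of $B$, because $B\subseteq Q$.

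*Step 4: every $u\in U\cup W'_j$ has at least $k-1$ neighbours in $W'_j$.* If $u\in Y$, it has $k$ neighbours in $Q_j$. Otherwise $u\in Q_j\cup U_1\cup U_2$, and $u$ has $k$ neighbours in $V_j$. We are done unless one of them, say $y$, is unused. In that case $y$ has at least $k-1$ neighbours $v\ne u$ in $Q_j$. By maximality each pair $\{u,v\}$ is the address of a first-round cell. These cells are disjoint, and each contains a neighbour of $u$.

*Step 5: $G[W'_j]$ is $tm$-connected.* Let $D\subseteq W'_j$ have fewer than $tm$ nodes. Let $D'$ consist of $D$ and the addresses of all cells meeting $D$, so that $|D'|\le3|D|<k-1$. If an address avoids $D'$, then its cell avoids $D$ and joins its two nodes.

Label each node of $W'_j\setminus D$ by its component in $G[W'_j]-D$. An unused $y\in Y_j$ has neighbours in $(Q_j\cup Y_j^1)\setminus D'$. By maximality any two of them form a second-round address, so they all have the same label. Give that label to $y$.

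We claim that the two ends of every edge of $G[V_j]-D'$ have the same label. The only case not covered by the definitions is an edge $yy'$ with $y$ unused and $y'\in Y_j\setminus Y_j^1$. Choose neighbours $v$ of $y$ and $v'$ of $y'$ in $Q_j\setminus D'$. They carry the labels of $y$ and $y'$ respectively. If $v\ne v'$, then $\{v,v'\}$ is a first-round address, since otherwise the cell $\{y,y'\}$ could have been added. So the labels agree.

As $G[V_j]-D'$ is connected, all of $W'_j\setminus D'$ has a single label. By Step 4, every node of $W'_j\setminus D$ has a neighbour in that set. Hence $G[W'_j]-D$ is connected.

*Step 6: $\Gamma$ is $(d,t)$-readable from $U$.* We apply Proposition 7 three times. First remove $\bigcup_jY_j^2$, and then remove $\bigcup_jY_j^1$, taking $Z=Q\cap\bigcup_jZ_j$ both times. Within a round the addresses are distinct, since an address for index $j$ meets $V_j$ and no other $V_i$. They avoid $Z$ and the set being removed. Each node of $Y_j^1\cup Y_j^2$ has $k$ neighbours in $Q\cap Z_j$, and all the edges used belong to $\Gamma$.

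Finally remove $Q\setminus U$, with single nodes as cells and with $Z=U_2$. Each such node $v$ has $k$ neighbours in $U_2$, and at least $\binom k2\ge\Delta$ candidate addresses inside $\mathcal N_H(v)\cap U_1$. Each pair is a candidate for at most $\Delta$ nodes, because $H$ has maximum degree $\Delta$. Hall's theorem therefore supplies distinct addresses.

Only $U$ remains, and it is $(t,t)$-readable with $t=d^{+++}$. So $\Gamma$ is $(d,t)$-readable, and Proposition 8 applies. A weight on $\Gamma$ is also a weight on $G$, which proves the theorem. ∎

**Theorem 10 (Linked LAP Argument).** *Suppose $A$ satisfies the Linked LAP Condition for $q$ with witness $K$. Then, provided $(\theta_c)_{c\cap K\ne\emptyset}$ lies outside a null set:*

1. *the marginal on $A$ determines the marginal on $A\cup K$, up to a permutation of configurations that preserves $x_A$;*
2. *$A$ identifies $\theta_q$ at $\theta$.*

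*If $K$ is empty, there are no exceptional parameters.*

*Proof.* The case $K=\emptyset$ is Proposition 2. Otherwise put $\kappa=\lceil C\log(2|K|)\rceil$. Choose $\kappa$ paths as in Definition 3 for each $v\in K$, and let $B\subseteq A_K$ be the set of all their endpoints. Obtain $G'$ from $G[K\cup B]$ by making $B$ complete.

The graph $G'$ is $\kappa$-connected, since after fewer than $\kappa$ deletions every remaining node still has a path to the remaining part of $B$. It has $n'\le(\kappa+1)|K|$ nodes, and $|B|\ge\kappa$. Take $C_0$ from Theorem 9 with $d=2r$, and fix $C$ so large that
$$
C_0\log(2n')\le C_0\log(2|K|)+C_0\log(\kappa+1)\le\kappa .
$$
Theorem 9 gives a positive weight $w$ on $G'$ for which $f\mapsto\Pi_B(wf)$ is injective on $\mathcal P_{2r}(K\cup B)$. Factors on edges inside $B$ only rescale the output, so we may drop them. Then $w$ is a weight on $G[K\cup B]$.

Consider the model on $A\cup K$ whose cliques are those of $\mathcal C$ inside $A\cup K$, together with all subsets of $A\setminus A_K$. Let $\mathcal F'$ be its parameter space, which contains $\log w$. Once $x_{A\setminus B}$ is fixed, every element of $(\mathcal F')^2$ lies in $\mathcal P_{2r}(K\cup B)$. Hence $f\mapsto\Pi_A(wf)$ is injective on $(\mathcal F')^2$, and Proposition 4 applies to $\mathcal F'$.

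Every component $J$ outside $K$ has $\partial J\subseteq A\setminus A_K$. So the function
$$
\vartheta=\log p_\theta(x_{A\cup K})=\text{const}+\sum_{c\subseteq A\cup K}\theta_c+\sum_{J\not\subseteq K}\log\zeta_J\tag{8}
$$
lies in $\mathcal F'$. The conclusion of Proposition 4 at $\vartheta$ is unaffected by adding an element of $\mathcal F'$ that depends only on $x_A$. By Fubini's theorem, it therefore holds whenever $(\theta_c)_{c\cap K\ne\emptyset}$ avoids a null set.

For such $\theta$, let $\theta'$ have the same marginal on $A$, and define $\vartheta'$ from $\theta'$ as in (8). Then $\vartheta=\vartheta'\circ\pi$ for a permutation preserving $x_A$, which is the first assertion. In particular $\vartheta$ and $\vartheta'$ have the same average over $x_K$, so $[\vartheta]_q=[\vartheta']_q$. No component outside $K$ confounds $q$, so by (8) these are $\theta_q$ and $\theta'_q$. ∎

**Corollary 11.** *Let $G$ be $\kappa$-connected with $\kappa\ge C\log(2n)$. For almost every $\theta$, every set $A$ of at least $C\log(2n)$ nodes identifies the parameters of all cliques inside it. Its marginal also determines $p_\theta$ up to a permutation of configurations that preserves $x_A$.*

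*Proof.* By the fan form of Menger's theorem, each node outside $A$ has $\min(\kappa,|A|)$ paths to $A$ that share only that node. So $K=V\setminus A$ is a witness, with $A_K=A$. There are finitely many sets $A$. ∎

**Remark 12.** In [1], potentials are normalised to vanish whenever one of their arguments is zero. That potential for $q$ is a linear function of the centred potentials $\theta_c$ with $c\supseteq q$. If all these cliques lie in $A$, then a witness for $q$ is a witness for each of them, and Theorem 10 identifies the zero-normalised potential too. This is so when $q$ is a maximal clique, and also when no component confounds $q$. Theorem 10 therefore contains the Strong LAP theorem for discrete models.

### 4.5 Optimality and the choice of domain

The logarithms cannot be removed. The construction below uses one hidden unit for each visible configuration, a familiar device for representing arbitrary potentials (compare [12]).

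**Proposition 13.** *Let $K$ be a union of components of $G-A$, and suppose $q\subseteq S=\partial K$. If at least $s^{|S|}-1$ nodes of $K$ are adjacent to all of $S$, then at almost every $\theta$ the domain $A$ fails to identify $\theta_q$.*

*Proof.* Choose a distinct such node $v_b$ for each nonzero $b\in\mathcal X_S$. Add $\sum_b\beta_b\mathbf 1[x_{v_b}=1]$ to $\theta$, and consider the map $(\alpha,\beta)\mapsto e^\alpha\zeta_K\in\mathbb R^{\mathcal X_S}$. Its derivative at zero is surjective exactly when the functions
$$
\sum_{x_K}w\qquad\text{and}\qquad\sum_{x_K}\mathbf 1[x_{v_b}=1]\,w
$$
span $\mathbb R^{\mathcal X_S}$, where $w$ is the product of the factors meeting $K$. Multiplying $w$ by a positive function of $x_S$ does not affect this.

Give $v_b$ the weight $1$ at value zero, $\mathbf 1[x_S=b]$ at value one, and $0$ otherwise. Force the other nodes of $K$ to zero. The functions above are then one function that is nonzero at $x_S=0$, and the point masses at all $b\ne0$. So they span for this weight, hence for some positive weight, and hence at almost every $\theta$.

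At such $\theta$ the map is locally onto. By (1), every sufficiently small change of $\theta_q$ can be cancelled by a change of $\beta$. ∎

Two pairwise models now show that both hypotheses of Corollary 11 have the right order.

- **Connectivity.** Join a complete graph on a set $S$ of $\kappa=\lfloor\log_s(n/4)\rfloor$ nodes to $n-\kappa$ mutually nonadjacent nodes. This graph is $\kappa$-connected. If $|A|\le n/2$, then at least $n/4\ge s^\kappa$ nodes lie outside $A\cup S$. By Proposition 13, at almost every $\theta$ even $A\cup S$ identifies no clique parameter inside $S$.
- **Size of the domain.** In the complete graph, any $A$ with $|A|\le\log_s(n/2)$ leaves at least $s^{|A|}$ nodes unobserved. At almost every $\theta$ it identifies none of its clique parameters.

## 5 Linked LAP estimation

Theorem 10 yields a local estimator. Let $\hat p_A$ be the empirical distribution of $x_A$ in $N$ independent samples, and write $p_{\theta,A}$ for the marginal of $p_\theta$. Choose measurably
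$$
\hat\theta\in\arg\min_{\theta'\in\mathcal F}\ \|p_{\theta',A}-\hat p_A\|+N^{-1/4}\|\theta'\| .
$$
A minimiser exists because the objective is continuous and coercive. It uses no data from outside $A$.

**Corollary 14.** *If $A$ satisfies the Linked LAP Condition for $q$, then $\hat\theta_q\to\theta_q$ in probability for almost every $\theta$.*

*Proof.* We have $\|p_{\theta,A}-\hat p_A\|=O_P(N^{-1/2})$. Comparing the objective at $\hat\theta$ and at $\theta$ gives $\|\hat\theta\|\le\|\theta\|+o_P(1)$ and $p_{\hat\theta,A}\to p_{\theta,A}$ in probability. For $\delta>0$, the set
$$
\{\theta':\ \|\theta'\|\le\|\theta\|+1,\ \|\theta'_q-\theta_q\|\ge\delta\}
$$
is compact. By Theorem 10, $\|p_{\theta',A}-p_{\theta,A}\|$ is positive on this set, and so is bounded away from zero there. Hence $\hat\theta$ avoids the set with probability tending to one. ∎

This is the local consistency that Liu and Ihler [3] assume. Any convex combination of such estimates from different domains is again consistent.

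## 6 Conclusion

A domain does not have to separate a clique from the rest of the graph in order to determine its parameter. At almost every parameter, logarithmically many disjoint paths from the confounding nodes to the domain suffice, and this order is optimal.

The result concerns which variables must be observed. The constant $C$ from our proof is very large, the estimator of Section 5 is not claimed to be computationally efficient, and we give no finite-sample bound. The genericity refers to unrestricted potentials, so families with tied parameters may lie in the exceptional set. Quantifying how the sample size must grow as the domain shrinks remains open.
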